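\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\overline{\Omega}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dist}{\operatorname{dist}}

\title{Graph Laplacians near boundaries, intersections and edges:\\
a short proof by rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph Laplacian with Gaussian weights of bandwidth $t$ approximates a second-order
operator where the data manifold is smooth. Belkin, Que, Wang and Zhou showed that near
a boundary, an intersection or an edge it acts instead as a first-order operator of size
$1/\sqrt t$, and they found its profile in each case.

We prove their three formulas together, with one application of dominated convergence and
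one Gaussian integral. The proof needs no curvature estimates, no cutoff depending on $t$,
and no prior result on graph Laplacians. It works for $C^1$ manifolds, $C^1$ functions and
continuous densities, and the error is uniform in a fixed neighborhood of the singularity.
It also corrects a sign in the intersection formula.
\end{abstract}

\section{Introduction}

Non-linear data in high dimension are often modeled as a sample from a smooth manifold.
The graph Laplacian of such a sample approximates a weighted Laplace--Beltrami operator
\cite{BN,CL}, which accounts for much of its use in learning. A more flexible model allows
several smooth pieces, which may end at a \emph{boundary}, cross in an
\emph{intersection}, or be joined along an \emph{edge}. The main result of Belkin, Que,
Wang and Zhou \cite[Theorems 1--3]{BQWZ} gives the leading term of the infinite-sample
graph Laplacian $L_tf(x)$ near each of these singularities.

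Their argument cuts the integral off at radius $t^{1/2-\varepsilon}$, projects onto tangent
spaces, and estimates the resulting changes in the kernel, the volume form, the function and
the density. The intersection case also invokes the convergence theorem for interior points,
and the edge case draws on both of the other cases. Our purpose is to show that none of
these estimates is needed. The theorems only identify the limit of $\sqrt t\,L_tf(x)$. In
an arbitrary chart, that quantity is an integral of a function of difference quotients, and
one may pass to the limit under the integral sign.

\medskip\noindent{\bf Related work.}
Expansions near a smooth boundary appear in \cite{CL,ZB}, and Vaughn, Berry and Antil
\cite{VBA} give a uniform one in semigeodesic coordinates. Andersson and Avelin \cite{AA}
study $L_t$ one piece at a time, as we do. They obtain explicit bounds for linear functions
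and uniform density, on flat pieces and on curved pieces away from the boundary. Pal and
Tewodrose \cite{PT} expand $L_tf$ at a fixed point of a manifold with non-smooth boundary
in terms of the inward tangent cone, using a shrinking cutoff and exponential or projection
coordinates. Akwei, Rogers and Teplyaev \cite{ART} use rescaling and dominated convergence
to find second-order limits at a fixed point of a Euclidean domain.

The closest work in method is that of Brosse and Dalalyan \cite{BD}. They expand the
Gaussian smoothing of a measure on a manifold with corners, at points that approach the
manifold at the scale of the kernel. Their leading term is the Gaussian mass of the tangent
cone, and our Lemma~\ref{lem:limit} is a counterpart of it that includes a first moment.
Their proof uses adapted frames, tubular coordinates and Taylor expansions of the chart and
the exponent. These works obtain rates or further terms, which we do not seek.

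The tools used here are classical. Rescaling followed by dominated convergence is the usual
argument for approximate identities, which also underlie kernel density estimation
\cite{Parzen}. Blowing up to a tangent cone is standard in geometric measure theory
\cite{Simon}. Our contribution is to show that, with a moving base point, these tools alone
prove all three theorems of \cite{BQWZ}.

\medskip\noindent{\bf Summary of results.}
After magnification by $1/\sqrt t$, each piece becomes flat and $f$ becomes affine on it.

\noindent{\bf Boundary.} The piece containing $x$ becomes a half-space. The first moment
of a Gaussian over this half-space gives Theorem~\ref{thm:bd}.

\noindent{\bf Intersection and edge.} A second piece becomes a whole space or a
half-space, which need not contain the center of the Gaussian. The same integral gives
Theorems~\ref{thm:int} and~\ref{thm:edge}.

\medskip\noindent{\bf Points to note:}

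\noindent{\bf 1. Regularity.} One continuous derivative is enough, for the pieces and for
$f$. The density only has to be continuous on each piece.

\noindent{\bf 2. Uniformity.} Both $x$ and its nearest singular point may vary with $t$,
and their distance need not be $O(\sqrt t)$.

\noindent{\bf 3. A sign.} With the orientations specified in \cite[Theorem 2]{BQWZ}, one
term of that formula has the wrong sign. We prove the corrected formula and give an example
showing that the change is necessary.

\section{Problem Setup}\label{sec:setup}

Let $\Om$ be a finite union of \emph{pieces} $\Om_i$. Each is a compact $d$-dimensional
embedded $C^1$ submanifold of $\R^N$, with interior $\Omega_i$ and possibly empty boundary
$\partial\Omega_i$. Distinct pieces meet in sets of zero $d$-volume. Let $f$ be continuous
on $\Om$ with $C^1$ restrictions $f_i$ to the pieces, and let the density $p$ be given on
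$\Om_i$ by a continuous function $p_i$. We regard tangent spaces as linear subspaces of
$\R^N$ and write $\partial_wf_i=\langle\nabla f_i,w\rangle$.

We work near a $C^1$ submanifold $S$ without boundary, of one of three types.

\smallskip
\noindent{\bf 1. Boundary-type:} $S$ is an open subset of $\partial\Omega_1$.

\noindent{\bf 2. Intersection-type:} $S\subset\Omega_1\cap\Omega_2$, of any dimension at
most $d-1$.

\noindent{\bf 3. Edge-type:} $S$ is an open subset of both $\partial\Omega_1$ and
$\partial\Omega_2$.

\smallskip\noindent
In each case no other piece meets $S$. For types 2 and 3 we keep the standing assumption of
\cite{BQWZ} that
\begin{equation}\label{eq:clean}
T_q\Om_1\cap T_q\Om_2=T_qS\qquad(q\in S),
\end{equation}
although it is used only in Appendix~\ref{app}.

\medskip\noindent{\bf Graph Laplacian.}
Put $h=\sqrt t$. In the normalization of \cite{BQWZ}, the infinite-sample graph Laplacian is
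\begin{equation}\label{eq:L}
L_tf(x)=\frac1{\sqrt t}\sum_i I_i,\qquad
I_i=\frac1{h^d}\int_{\Om_i}e^{-\|x-y\|^2/h^2}\,\frac{f(x)-f(y)}h\,p_i(y)\,dy .
\end{equation}
A set of points $y$ at distance at least $\eta>0$ from $x$ contributes
$O(h^{-d-1}e^{-\eta^2/h^2})=o(1)$ to $I_i$. In particular, pieces that do not meet $S$ may
be discarded.

\medskip\noindent{\bf Points near the singularity.}
Let $x\in\Om_1$, let $x_0$ be a nearest point of $S$ to $x$, and write
$\|x-x_0\|=r\sqrt t$. Minimality gives $x-x_0\perp T_{x_0}S$. For each piece containing
$S$, let $x_i$ be the orthogonal projection of $x$ onto $x_0+T_{x_0}\Om_i$, and define a
unit vector $\vv_i\in T_{x_0}\Om_i$ as follows.
\begin{itemize}
\item For a boundary or an edge, $\vv_i$ is the inward normal of $\Om_i$ at $x_0$.
\item For an intersection, $\vv_i$ is the direction of $x_i-x_0$, chosen arbitrarily if
$x_i=x_0$.
\end{itemize}
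In every case \emph{$x_i-x_0$ is a multiple of $\vv_i$}. For a boundary or an edge, this
holds because $T_{x_0}\Om_i$ is the orthogonal sum of $T_{x_0}S$ and $\R\vv_i$. Let
$\theta_i$ be the angle between $\vv_1$ and $\vv_i$. Thus $\theta_1=0$, and we write
$\theta=\theta_2$.

\medskip\noindent{\bf Meaning of the error terms.}
Fix a compact set $K\subset S$. We show that for some $\delta>0$, the error terms in
Theorems~\ref{thm:bd}--\ref{thm:edge} are uniform, as $t\to0$, over all $x$ with $x_0\in K$
and $\|x-x_0\|\le\delta$. Section~\ref{sec:limit} treats bounded $r$, the range in which the
singularity is visible. Appendix~\ref{app} removes the bound on $r$.

\section{Limit Analysis near the Singular Set}\label{sec:limit}

All limits below are taken along sequences, whose index we suppress.

\medskip\noindent{\bf\em Local coordinates}:
Given $q_*\in\Om_i$, take any $C^1$ parametrization $\varphi:U\to\Om_i$ of a neighborhood of
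$q_*=\varphi(0)$. Here $U$ is a ball about $0$ in $\R^d$, intersected with $H=\{u_d\ge0\}$ if
$q_*\in\partial\Omega_i$. Let $A=D\varphi(0)$ and let $J$ be the volume Jacobian of
$\varphi$. For $q=\varphi(a)$ and $y=\varphi(a+hu)$, convexity of $U$ gives
\[
Y:=\frac{y-q}h=\int_0^1D\varphi(a+shu)\,u\,ds,\qquad
F:=\frac{f(y)-f(q)}h=\int_0^1D(f\circ\varphi)(a+shu)\,u\,ds .
\]
The derivatives are continuous and $A$ is injective. So, after shrinking $U$, the Jacobian
is bounded and there is a constant $\Lambda$ such that
\begin{gather}
\|u\|/\Lambda\le\|Y\|\le\Lambda\|u\|,\qquad |F|\le\Lambda\|u\|,\label{eq:bounds}\\
(Y,F)\to\bigl(Au_*,\ \partial_{Au_*}f_i(q_*)\bigr)
\quad\text{as }a\to0,\ h\to0,\ u\to u_* .\label{eq:conv}
\end{gather}
Conversely, if $a\to0$, $h\to0$ and $Y\to w$, then $u$ is bounded by \eqref{eq:bounds}, and
by \eqref{eq:conv} its only possible limit point is the solution of $Au_*=w$. Hence, for
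$y,q\in\Om_i$ with $q\to q_*$ and $h\to0$,
\begin{equation}\label{eq:secant}
\frac{y-q}h\to w\quad\Longrightarrow\quad
w\in T_{q_*}\Om_i\ \text{ and }\ \frac{f(y)-f(q)}h\to\partial_wf_i(q_*).
\end{equation}
If the points $q$ lie on $\partial\Omega_i$, then $a_d=0$ and $u\in H$, so $w$ lies in the
inward half-space $AH$.

\begin{lemma}\label{lem:limit}
Let $h\to0$, $x\in\Om$ and $q\in\Om_i$, with
\[
q\to q_*,\qquad z_h:=\frac{x-q}h\to z,\qquad c_h:=\frac{f(x)-f(q)}h\to c .
\]
Suppose that either {\rm(a)} $q\in\partial\Omega_i$ throughout, or {\rm(b)}
$\dist(q,\partial\Omega_i)/h\to\infty$. Then
\[
I_i\to p_i(q_*)\int_C e^{-\|z-w\|^2}\bigl(c-\partial_wf_i(q_*)\bigr)\,dw ,
\]
where $C$ is the inward half of $T_{q_*}\Om_i$ in case {\rm(a)} and all of $T_{q_*}\Om_i$ in
case {\rm(b)}.
\end{lemma}

\begin{proof}
Since $x\to q_*$, the points outside $\varphi(U)$ contribute $o(1)$. Write $q=\varphi(a)$
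and substitute $y=\varphi(a+hu)$:
\[
I_i=\int_{(U-a)/h}e^{-\|z_h-Y\|^2}\,(c_h-F)\,p_i(y)\,J(a+hu)\,du+o(1).
\]
By \eqref{eq:bounds} and $\|z_h-Y\|^2\ge\frac12\|Y\|^2-\|z_h\|^2$, the integrand is dominated
by a constant times $(1+\|u\|)e^{-\|u\|^2/(2\Lambda^2)}$. The indicator of $(U-a)/h$ tends
pointwise to that of $H$ in case (a), since $a_d=0$. It tends to $1$ in case (b), since
either $U$ is a ball or $a_d/h\ge\dist(q,\partial\Omega_i)/(\Lambda h)\to\infty$. Now apply
\eqref{eq:conv} and dominated convergence, and put $w=Au$, $dw=J(0)\,du$.
\end{proof}

It remains to evaluate the integral. Let $\Phi$ be the standard normal distribution
function, and set
\[
G_i=\pi^{d/2}\,r\,e^{-r^2\sin^2\theta_i}
\bigl(\partial_{\vv_1}f_1(x_0)-\cos\theta_i\,\partial_{\vv_i}f_i(x_0)\bigr).
\]
Note that $G_1=0$.

\begin{lemma}\label{lem:piece}
Let $\Om_i$ contain $S$. As $t\to0$, uniformly for $x_0\in K$ and bounded $r$,
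\[
I_i=o(1)+p_i(x_0)\cdot
\begin{cases}
G_i&\text{(intersection)},\\[2pt]
\Phi(\sqrt2\,r\cos\theta_i)\,G_i-\frac12\pi^{(d-1)/2}e^{-r^2}\partial_{\vv_i}f_i(x_0)
&\text{(boundary or edge)}.
\end{cases}
\]
\end{lemma}

\begin{proof}
It suffices to show that every sequence with $t\to0$ has a subsequence along which the error
tends to $0$. By compactness we may assume that $(x-x_0)/h\to z$ and that $x_0,\vv_1,\vv_i$
converge, and hence so do $r$ and $\theta_i$. We keep the same letters for their limits. The
claimed main term is continuous in these quantities.

\emph{The position of $z$.} Since $x_i-x_0$ is a multiple of $\vv_i$, so is the projection
$P_iz$ of $z$ onto $T_{x_0}\Om_i$. By \eqref{eq:secant}, $z=P_1z$, so $z$ is a multiple of
$\vv_1$. This multiple is nonnegative: by the definition of $\vv_1$ for an intersection, and
because $z$ points inward for a boundary or an edge. Therefore
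\begin{equation}\label{eq:z}
z=r\vv_1,\qquad P_iz=m\vv_i,\quad\text{where } m=\langle z,\vv_i\rangle=r\cos\theta_i .
\end{equation}

\emph{The integral.} Apply Lemma~\ref{lem:limit} with $q=x_0$. By \eqref{eq:secant},
$c=r\,\partial_{\vv_1}f_1$. The set $C$ consists of the tangent vectors $w=s\vv_i+w'$ with
$w'\perp\vv_i$ and $s\ge b$, where $b=-\infty$ for an intersection and $b=0$ otherwise. By
\eqref{eq:z},
\[
\|z-w\|^2=r^2\sin^2\theta_i+(s-m)^2+\|w'\|^2 .
\]
Integrate in $w'$ first. The odd term $\partial_{w'}f_i$ drops out, and we get
\[
\lim I_i=p_i(x_0)\,\pi^{(d-1)/2}e^{-r^2\sin^2\theta_i}\int_b^\infty e^{-(s-m)^2}
\Bigl[\bigl(c-m\,\partial_{\vv_i}f_i\bigr)-(s-m)\,\partial_{\vv_i}f_i\Bigr]ds .
\]
The integrals of $e^{-(s-m)^2}$ and $(s-m)e^{-(s-m)^2}$ are $\sqrt\pi$ and $0$ when
$b=-\infty$. They are $\sqrt\pi\,\Phi(\sqrt2\,m)$ and $\frac12e^{-m^2}$ when $b=0$. Since
$r^2\sin^2\theta_i+m^2=r^2$, the lemma follows.
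\end{proof}

The three theorems now follow by summing over the pieces in \eqref{eq:L}. We state them with
the numbering and the vectors $\n,\n_1,\n_2$ of \cite{BQWZ}.

\subsection{Boundary-type: One Half-Space}

\begin{theorem}\label{thm:bd}
Let $S$ be of boundary type, and let $\n$ be the inward unit normal at $x_0$. Then
\[
L_tf(x)=-\frac1{\sqrt t}\,\frac{\pi^{(d-1)/2}}2\,e^{-r^2}p(x_0)\,\partial_\n f(x_0)
+o\Bigl(\frac1{\sqrt t}\Bigr).
\]
\end{theorem}

\begin{proof}
Only $I_1$ contributes. Use Lemma~\ref{lem:piece} with $\vv_1=\n$ and $G_1=0$.
\end{proof}

\subsection{Intersection-type: Two Whole Spaces}

\begin{theorem}\label{thm:int}
Let $S$ be of intersection type. Let $\n_i=-\vv_i$ be the direction of $x_0-x_i$, so that
$\theta$ is the angle between $\n_1$ and $\n_2$. Then
\[
L_tf(x)=\frac1{\sqrt t}\,\pi^{d/2}\,r\,e^{-r^2\sin^2\theta}\,p_2(x_0)
\bigl(-\partial_{\n_1}f_1(x_0)+\cos\theta\,\partial_{\n_2}f_2(x_0)\bigr)
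+o\Bigl(\frac1{\sqrt t}\Bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:piece}, $I_1+I_2=p_2(x_0)\,G_2+o(1)$.
\end{proof}

\noindent{\bf The sign of the first term.}
The formula printed in \cite{BQWZ} has $+\partial_{\n_1}f_1(x_0)$. To see that the minus sign
is needed, take two segments in the plane that cross at their midpoints at an angle
$\theta\in(0,\pi/2)$, with constant density $p$. Let $f$ be the signed distance from the
crossing on the first segment, and zero on the second. Let $x$ be the point with
$f(x)=r\sqrt t$, for a fixed $r>0$. Up to exponentially small terms, the first segment
contributes nothing by symmetry, and the second contributes the positive amount
$p\sqrt\pi\,re^{-r^2\sin^2\theta}/\sqrt t$. But $\partial_{\n_1}f_1=-1$ and
$\partial_{\n_2}f_2=0$, so the printed expression is negative. The discrepancy is only one of
orientation: the computation in \cite{BQWZ} treats $\n_1$ as the direction of $x_1-x_0$ in
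this term.

\subsection{Edge-type: Two Half-Spaces}

\begin{theorem}\label{thm:edge}
Let $S$ be of edge type, with $p_1=p_2=p$ on $S$. Let $\n_1,\n_2$ be the inward unit normals
of the two pieces at $x_0$, and let $\theta$ be the angle between them. Then
\[
L_tf(x)=-\frac1{\sqrt t}\,p(x_0)\bigl[\alpha(r,\theta)\,\partial_{\n_1}f_1(x_0)
+\beta(r,\theta)\,\partial_{\n_2}f_2(x_0)\bigr]+o\Bigl(\frac1{\sqrt t}\Bigr),
\]
where
\begin{align*}
\alpha(r,\theta)&=\tfrac12\pi^{(d-1)/2}e^{-r^2}
-r\,\pi^{d/2}\,\Phi(\sqrt2\,r\cos\theta)\,e^{-r^2\sin^2\theta},\\
\beta(r,\theta)&=\tfrac12\pi^{(d-1)/2}e^{-r^2}
+r\,\pi^{d/2}\,\Phi(\sqrt2\,r\cos\theta)\cos\theta\;e^{-r^2\sin^2\theta}.
\end{align*}
In particular, $\alpha=\beta=\frac12\pi^{(d-1)/2}$ when $x$ lies on the edge.
\end{theorem}

\begin{proof}
Here $\vv_i=\n_i$, and Lemma~\ref{lem:piece} gives
\[
I_1+I_2=p(x_0)\Bigl[\Phi(\sqrt2\,r\cos\theta)\,G_2
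-\tfrac12\pi^{(d-1)/2}e^{-r^2}\bigl(\partial_{\n_1}f_1(x_0)+\partial_{\n_2}f_2(x_0)\bigr)
\Bigr]+o(1).
\]
Collect the coefficients of the two derivatives.
\end{proof}

\section{Discussion}

Lemma~\ref{lem:piece} concerns one piece at a time. For bounded $r$ it therefore also covers
any number of pieces that share the boundary $S$, and it does not require the common value
$p(x_0)$ used in \cite{BQWZ}. At a point $x\in S$, for example, it gives
\[
\sqrt t\,L_tf(x)\to-\tfrac12\pi^{(d-1)/2}\sum_ip_i(x)\,\partial_{\n_i}f_i(x).
\]
As in the original theorems, the error terms carry no rate. The finite-sample bound in
\cite[Section 4]{BQWZ} is a separate application of Bernstein's inequality. It does not
depend on the limit analysis, and we have not revisited it.

\appendix

\section{Proof for Unbounded $r$}\label{app}

Write $\rho=\|x-x_0\|=rh$. We choose $\delta$, and then show that both sides of each formula
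are $o(1/\sqrt t)$ when $r\to\infty$ with $x_0\in K$ and $\rho\le\delta$.

\paragraph{Choice of $\delta$.}
For an intersection or an edge, there are $\delta,\kappa>0$ such that
\begin{equation}\label{eq:sep}
\sin\theta\ge\kappa\quad\text{and}\quad\dist(x,\Om_2)\ge\kappa\rho
\qquad\text{whenever }x_0\in K,\ 0<\rho\le\delta .
\end{equation}
Otherwise there is a sequence with $\rho\to0$ along which either $\sin\theta\to0$, or
$\|x-y\|/\rho\to0$ for some points $y\in\Om_2$. We may assume that $x_0\to x_*$, that
$(x-x_0)/\rho\to z$, and that $\vv_1,\vv_2$ converge. Then $z$ is a unit vector in
$T_{x_*}\Om_1$ orthogonal to $T_{x_*}S$. In the first case, \eqref{eq:z} with $\rho$ in place
of $h$ gives $\|P_2z\|=1$, so $z\in T_{x_*}\Om_2$. In the second case $(y-x_0)/\rho\to z$, so
$z\in T_{x_*}\Om_2$ by \eqref{eq:secant}. Both contradict \eqref{eq:clean}.

For all three types, we also take $2\delta$ smaller than the distance from $K$ to the compact
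set formed by $\partial\Omega_1\setminus S$ and the pieces that miss $S$. Those pieces then
contribute $o(1)$, and $\dist(x,\partial\Omega_1)\ge\rho$.

\paragraph{Both sides are negligible.}
Every sequence with $t\to0$, $x_0\in K$ and $\rho\le\delta$ has a subsequence along which $x$
and $x_0$ converge and $r$ is either bounded or tends to infinity. Section~\ref{sec:limit}
covers the first case, so let $r\to\infty$. By \eqref{eq:sep}, the coefficient of $1/\sqrt t$
in each theorem tends to $0$. It remains to show that $I_1\to0$ and, for an intersection or an
edge, that $I_2\to0$.

For $I_1$, apply Lemma~\ref{lem:limit}(b) with $q=x$, $z=0$ and $c=0$. The limit is the
integral of an odd function over a linear space, so it is $0$.

For $I_2$, let $y\in\Om_2$ and put $\sigma=r+\|y-x_0\|/h$. By \eqref{eq:sep},
\[
h\sigma\le2\rho+\|x-y\|\le(1+2/\kappa)\,\|x-y\| .
\]
Each $f_i$ is Lipschitz for the Euclidean distance, locally by \eqref{eq:bounds} and globally
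by compactness. Comparing $f(x)$ and $f(y)$ with $f(x_0)$ thus gives
$|f(x)-f(y)|/h=O(\sigma)$. With $2\gamma=(1+2/\kappa)^{-2}$, the integrand in \eqref{eq:L} is
therefore $O(\sigma e^{-2\gamma\sigma^2})=O(e^{-\gamma\sigma^2})$, and
\[
|I_2|\le\mathrm{const}\cdot e^{-\gamma r^2}\cdot
\frac1{h^d}\int_{\Om_2}e^{-\gamma\|y-x_0\|^2/h^2}\,dy .
\]
The last factor is bounded, by the substitution in the proof of Lemma~\ref{lem:limit} with
$q=x_0$ and the lower bound in \eqref{eq:bounds}. Hence $I_2\to0$, which completes the proof
of Theorems~\ref{thm:bd}--\ref{thm:edge}. \hfill$\square$

\end{document}
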